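\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\thet}{\boldsymbol{\theta}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{infmain}{Theorem \ref{thm:main} (informal)}
\newtheorem*{infgrav}{Theorem \ref{thm:gravity} (informal)}
\newtheorem*{inflower}{Theorems \ref{thm:kernel} and \ref{thm:junta} (informal)}

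\title{Gradient descent learns gravity and other few-body laws\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwala, Das, Panigrahy and Zhang showed that a wide ReLU network in the kernel regime learns the gravitational force among $k$ bodies from $k^{O(\ln(k/\eps))}$ samples, provided that all distances are comparable. We show that a network whose hidden layer is allowed to move can do so in polynomial time, with no lower bound on the distances. For independent bodies in a cube, a fully connected, one-hidden-layer ReLU network trained layer by layer with SGD reaches error $\eps$ with width, sample size and running time polynomial in $k/\eps$. On the same problem, every rotation-invariant kernel needs a predictor of exponential norm. The result follows from a general theorem: on non-Gaussian product data, presented in any orthonormal basis, this training procedure agnostically learns all sums of Lipschitz functions of $q$ coordinates, at a cost of $d^{O(q)}$ times a polynomial in the accuracy and the Lipschitz constants. The main step is a proof that the early phase of training carries some neuron close to each sparse direction. We also learn the finite-time flow of mean-field $k$-body systems in polynomial time. Finally, we show that an assumption on the distribution is unavoidable: learning gravity for arbitrarily correlated bodies in an unknown basis is as hard as learning juntas.
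\end{abstract}

\section{Introduction}

A fully connected network that is trained on a physical system receives a long list of numbers. It is not told which numbers describe the same body, or that the answer is a sum over pairs of bodies. With a rotation-invariant initialization, it cannot even distinguish the given coordinates from any other orthonormal basis. Can gradient descent nevertheless find the law efficiently?

Agarwala et al.\ \cite{agarwala20} made this question concrete with Newton's law. For bodies with positions $\rr_0,\dots,\rr_k\in\R^3$ and masses $m_0,\dots,m_k$, the first component of the force on body $0$ is
\begin{equation}
F=\sum_{j=1}^{k}\frac{m_0m_j\,(\rr_j-\rr_0)_1}{\|\rr_j-\rr_0\|^3}.
\label{eq:gravity}
\end{equation}
Using the neural tangent kernel (NTK), they obtained a sample bound of $k^{O(R^2\ln(k/\eps))}$, where $R$ is the ratio of the largest distance to the smallest (see also \cite{agarwala21}). This is superpolynomial even for constant $R$. For bodies placed independently in a cube, $R$ grows like a power of $k$, and the bound becomes exponential in a power of $k$. Their paper closes by asking whether such bounds can be improved substantially, what happens at finite width, and whether flows of differential equations can be learned.

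\subsection{Our contributions}

We analyze a one-hidden-layer ReLU network of finite width, trained by SGD on the absolute loss, first in the hidden layer and then in the output layer. The procedure, given in Section \ref{sec:notation}, is rotation-equivariant.

\begin{infgrav}
For bodies with independent uniform positions and masses, the network learns the force law (\ref{eq:gravity}) to error $\eps$ with width, samples and time $(k/\eps)^{O(1)}$. No minimum distance between bodies is required.
\end{infgrav}

Analyticity plays no role. What matters is that each term of (\ref{eq:gravity}) involves only a few coordinates.

\begin{infmain}
Let the $d$ input coordinates be independent copies of a sub-Gaussian variable that has non-zero excess kurtosis, or is symmetric and not Gaussian. For arbitrary labels, the network predicts within $\eps$ of the best sum of functions of $q$ coordinates with total Lipschitz norm $M$. The width, samples and time are $d^{O(q)}(qM/\eps)^{O(q^2)}$.
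\end{infmain}

The sum may have any number of terms, and these may overlap and involve all $d$ coordinates. For statistical query algorithms, the exponent $O(q)$ of $d$ is optimal up to a constant factor and Gaussian inputs must be excluded (Section \ref{sec:limits}). As a second application, Theorem \ref{thm:flow} shows that the finite-time flow of a mean-field $k$-body system is learned to any inverse-polynomial accuracy in polynomial time.

Two lower bounds show why both feature learning and a distributional assumption are needed.

\begin{inflower}
For independent uniform bodies and any rotation-invariant kernel, a predictor with error $c/k$ has norm $e^{\Omega(k)}$. For arbitrarily correlated bodies in an unknown basis, learning (\ref{eq:gravity}) is as hard as learning juntas on $\Theta(\ln k)$ bits, and has statistical query complexity $k^{\Omega(\ln k)}$. The latter holds even when all distances to body $0$ lie in $[1,5]$.
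\end{inflower}

The positive results come from the following mechanism. While the output of the network lies below the labels, the gradient of the absolute loss does not depend on their values, and each neuron performs a form of independent component analysis (ICA). Such dynamics drive a neuron toward a coordinate axis. This alone is of little use, because neurons on the axes cannot represent any interaction between coordinates.

We therefore study neurons that are still on their way when training stops. We prove that \emph{each} $q$-sparse direction is reached to within $\delta$ with probability at least $(\delta/d)^{O(q)}$, whereas at initialization this probability is exponentially small in $d$. A topological argument produces a trajectory that passes close to the given direction. The trajectory is unstable and lasts for a time polynomial in $d$, but we show that it amplifies perturbations by only a polynomial factor.

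\section{Preliminaries}

\subsection{Background}

Fourier methods give shallow networks that approximate functions of few variables \cite{barron,klusowski}, and norm-regularized networks adapt statistically to such structure \cite{bach}. These results do not provide an efficient training method. Random features with weights that are sparse by design do provide one \cite{hashemi}, but they require the basis to be known. With rotation-invariant weights, random features can need exponential resources even for a single ReLU \cite{yehudai}. SGD can emulate any efficient learner \cite{abbesandon}, using a network constructed for that purpose.

Most guarantees for feature learning from random initialization concern targets that depend on a bounded number of directions, with Gaussian or Boolean inputs \cite{benarous,damian,mousavi,abbe22,abbe23}. Their cost depends on properties of the target such as its information exponent or leap. The query complexity of a single sparse function under a general product distribution is determined in \cite{joshi}, and random shifts of the input are shown to help in \cite{cornacchia}.

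The closest result for sums of many terms is by Oko et al.\ \cite{oko}. They learn sums of $\tilde O(\sqrt d)$ polynomial ridge functions with nearly orthogonal directions under Gaussian inputs, with an exponent that grows with the information exponent. The terms of (\ref{eq:gravity}) are multivariate and singular, they share variables, and their number is proportional to $d$. Our training procedure follows the pattern of this literature: normalized SGD in the hidden layer \cite{benarous}, then fresh biases and a convex fit of the output layer \cite{damian,mousavi,oko}. We also redraw the biases during the first stage, which resembles the noisy ReLU units of \cite{nair}.

It is classical that a nonlinear neuron can extract an independent component \cite{hyvarinen}. The link between non-Gaussian inputs and localized weights in trained networks is studied in \cite{ingrosso}, and the sample complexity of ICA by SGD in \cite{ricci}. A special-purpose algorithm could recover the basis by ICA \cite{frieze} and then run an additive regression. Our contribution is that SGD on a single hidden layer suffices, and the new ingredient is the analysis of the transient.

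\subsection{Notation}
\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\mu(\w)=\max_j|w_j|$, $\Pi(\w)=\w/\|\w\|$ (any unit vector if $\w=0$), and $\sigma(t)=\max(t,0)$. A vector is $q$-sparse if it has at most $q$ non-zero entries. Throughout, $d\ge2$ and $1\le q\le d$.

\begin{definition}
A sub-Gaussian law $\nu$ on $\R$ with mean $0$ and variance $1$ is \emph{admissible} if its fourth cumulant is non-zero, or if it is symmetric and not Gaussian. We let $p\ge2$ be the smallest even number for which the cumulant $\kappa_{p+2}$ is non-zero.
\end{definition}

Such a $p$ exists because the Gaussian is determined by its moments. The uniform and Rademacher laws are admissible with $p=2$.

\begin{definition}
The class $\G_q(M)$ of \emph{few-body functions} consists of the finite sums $g=\sum_t g_t$ in which each $g_t:\R^d\to\R$ depends on at most $q$ coordinates and $\sum_t\max(\|g_t\|_\infty,\mathrm{Lip}(g_t))\le M$.
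\end{definition}

The network is
\begin{equation}
f(\x)=c+\sum_{i=1}^N a_i\,\sigma(\w_i\cdot\x+b_i).
\end{equation}
It is initialized with $\w_i$ uniform on the unit sphere, $a_i=\alpha_i/N$ with $\alpha_i$ uniform on $[-1,1]$, and $c=-c_0$. All random draws are independent, and each step uses one new example $(\x,y)$. \emph{Layerwise SGD} has two stages.
\begin{enumerate}
\item For $n_1$ steps, draw biases $b_i\sim\mathcal N(0,s^2)$ and set $\w_i\leftarrow\Pi\big(\w_i-N\eta\,\nabla_{\w_i}|f(\x)-y|\big)$ for all $i$.
\item Draw the biases once more and freeze the hidden layer. Take $n_2$ SGD steps of size $\eta'$ on $|f(\x)-y|$ in the parameters $(a,c)$, and return the network $\hat f$ given by their average iterate.
\end{enumerate}
Replacing every input $\x$ by $U\x$, for an orthogonal matrix $U$, leaves the distribution of the predictions unchanged. All our guarantees therefore hold in an unknown basis.

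The bias scale $s$ is any fixed number that is at least the constant $s_0(\nu)$ of Lemma \ref{lem:drift}. Unless stated otherwise, $C$ denotes a constant that may change from line to line and depends only on $\nu$, $s$ and the constant $\Gamma$ in (\ref{eq:tails}) below.

\section{Theory}

\subsection{Feature learning bounds}

As long as $f(\x)<y$, each neuron in the first stage follows the recursion
\begin{equation}
\w_{n+1}=\Pi\big(\w_n+\eta\alpha\,\sigma'(\w_n\cdot\x_n+b_n)\,\x_n\big),
\label{eq:ideal}
\end{equation}
where the subscript now counts steps. For $\x\sim\nu^d$ and $b\sim\mathcal N(0,s^2)$, the mean of $\sigma'(\w\cdot\x+b)\x$ is the gradient of $L(\w)=\E\,\sigma(\w\cdot\x+b)$. The following lemma, proved in Appendix \ref{app:drift}, contains all we need to know about $L$.

\begin{lemma}
\label{lem:drift}
Let $\nu$ be admissible. There is $s_0(\nu)$ such that for each $s\ge s_0$ there are $\gamma>0$ and a sign $\varsigma\in\{\pm1\}$, independent of $d$, with the following property. On the unit sphere, the field $X(\w)=\varsigma(I-\w\w^{T})\nabla L(\w)$ has coordinates $X_j=w_j\rho_j(\w)$ with $\rho_j$ continuous, and
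\begin{enumerate}
\item[(i)] $\rho_i(\w)-\rho_j(\w)\ge\gamma\mu(\w)^p$ whenever $|w_i|=\mu(\w)\ge2|w_j|$;
\item[(ii)] $\|X(\w)\|\le C$ and $\|X(\w)-X(\w')\|\le C\max(\mu(\w),\mu(\w'))^p\,\|\w-\w'\|$.
\end{enumerate}
\end{lemma}

The same factor $\mu^p$ appears in both parts. It controls the rate at which small coordinates die out and also the rate at which nearby trajectories separate. Shrinking the small coordinates by a polynomial factor will therefore cost only a polynomial loss of stability.

Fix $0<\delta\le1/2$ and a unit vector $\thet$ supported in a set $S$ of $q$ coordinates. Write vectors as $(\uu,\vv)\in\R^S\times\R^{S^c}$, and let $H=\sqrt{2\ln(4d)}$.

\begin{lemma}
\label{lem:path}
For every $\vv$ with $\|\vv\|_\infty\le H$ there are $\uu^*$ with $\|\uu^*\|_\infty=2H$ and $t^*\ge0$ such that the solution of $\dot\om=X(\om)$, $\om(0)=\Pi(\uu^*,\vv)$ satisfies
\begin{equation}
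\|\om(t^*)-\thet\|\le2\delta,\qquad \int_0^{t^*}\mu(\om(t))^p\,dt\le\gamma^{-1}\ln(d/\delta).
\label{eq:clock}
\end{equation}
In particular $t^*\le\gamma^{-1}d^{p/2}\ln(d/\delta)$.
\end{lemma}

\begin{proof}
Let $\Sigma=\{\uu:\|\uu\|_\infty=2H\}$, and consider the solution starting at $\Pi(\uu,\vv)$ for $\uu\in\Sigma$. Since $\dot\omega_j=\omega_j\rho_j$, every coordinate keeps its sign.

Initially all the ratios $|\omega_j|/\|\om_S\|_\infty$, $j\notin S$, are at most $1/2$. At any time when this holds we have $\|\om_S\|_\infty=\mu(\om)$. By Lemma \ref{lem:drift}(i), the logarithm of each non-zero ratio then has right derivative at most $-\gamma\mu(\om)^p<0$. So the ratios never exceed $1/2$, and $R(t)=\|\om_{S^c}(t)\|/\|\om_S(t)\|_\infty$ satisfies
\begin{equation}
R(t_2)\le R(t_1)\exp\Big(-\gamma\int_{t_1}^{t_2}\mu(\om(t))^p\,dt\Big)\qquad(t_1\le t_2).
\label{eq:decay}
\end{equation}
The value $R(0)=\|\vv\|/(2H)\le d$ does not depend on $\uu$. Let $t(\uu)$ be the first time at which $R\le\delta$. It is finite because $\mu\ge d^{-1/2}$. It is continuous in $\uu$, because $R$ is jointly continuous in $(t,\uu)$ and is strictly decreasing in $t$ unless $\vv=0$. By (\ref{eq:decay}), the integral bound in (\ref{eq:clock}) holds at time $t(\uu)$ for every $\uu\in\Sigma$.

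Define a continuous map from $\Sigma$ to the unit sphere of $\R^S$ by $\Psi(\uu)=\Pi(\om_S(t(\uu)))$. Signs are preserved, so $\Psi(\uu)\cdot\uu>0$. Hence $\Pi\big((1-\tau)\Psi(\uu)+\tau\Pi(\uu)\big)$, $0\le\tau\le1$, is a homotopy from $\Psi$ to the homeomorphism $\Pi|_\Sigma$. For $q\ge2$, a map to the sphere that misses a point is null-homotopic, and a homeomorphism is not. Thus $\Psi$ is onto. For $q=1$ we have $\Psi=\Pi|_\Sigma$, which is also onto.

Choose $\uu^*$ with $\Psi(\uu^*)=\thet$ and put $t^*=t(\uu^*)$. Then $\|\om_{S^c}(t^*)\|\le\delta$, and $\om_S(t^*)$ is a multiple of $\thet$ with coefficient in $[1-\delta,1]$. This gives the first bound in (\ref{eq:clock}). The bound on $t^*$ follows from $\mu\ge d^{-1/2}$.
\end{proof}

Next we show that SGD follows this trajectory with inverse-polynomial probability. The random output weight $\alpha$ gives each neuron its own speed, so some neurons stop at the right moment. For a sufficiently large constant $C_1$, set
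\begin{equation}
T=1+\gamma^{-1}d^{p/2}\ln(d/\delta),\qquad n_1=\lceil(d/\delta)^{C_1}\rceil,\qquad \eta=T/n_1.
\label{eq:params}
\end{equation}
These choices depend on neither $\thet$ nor $q$.

\begin{lemma}
\label{lem:sgd}
For the recursion (\ref{eq:ideal}), with probability at least $(\delta/d)^{Cq}$ over the initialization $(\w_0,\alpha)$,
\begin{equation}
\E\big[\|\w_{n_1}-\thet\|\ \big|\ \w_0,\alpha\big]\le C\delta.
\label{eq:good}
\end{equation}
\end{lemma}

\begin{proof}
Write $\w_0=\Pi(\uu,\vv)$ with $(\uu,\vv)$ standard Gaussian. Let $\zeta=(\delta/d)^{C_2}$, where $C_2$ will be chosen before $C_1$. With probability at least $1/2$ we have $\|\vv\|_\infty\le H$. Fix such a $\vv$, take $\uu^*,t^*,\om$ from Lemma \ref{lem:path}, and consider the event
\[
\|\uu-\uu^*\|_\infty\le\zeta/\sqrt d,\qquad \varsigma\alpha T\in[t^*,t^*+\delta].
\]
Since $t^*+\delta\le T$, its conditional probability is at least
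\[
\Big(\frac{2\zeta}{\sqrt{2\pi d}}\,e^{-(2H+1)^2/2}\Big)^q\frac{\delta}{2T}\ \ge\ (\delta/d)^{Cq}.
\]
By Fubini's theorem it suffices to prove (\ref{eq:good}) on this event. There we have $\|\w_0-\om(0)\|\le\zeta$.

Put $h=\eta|\alpha|$. For a unit vector $\w$ and any $\z$, we have $\|\Pi(\w+\z)-\w-(I-\w\w^T)\z\|\le C\|\z\|^2$. Therefore
\[
\w_{n+1}=\w_n+hX(\w_n)+\mathbf e_n,
\]
where $\mathbf e_n$ is the sum of a martingale difference with second moment at most $\eta^2d$ and a remainder with expected norm at most $C\eta^2d$. By Doob's inequality,
\[
\E\max_{n\le n_1}\Big\|\sum_{l<n}\mathbf e_l\Big\|\le2T\sqrt{d/n_1}+CT^2d/n_1\le\zeta\delta
\]
when $C_1$ is large. So the maximum is at most $\zeta$ with probability at least $1-\delta$. Assume that it is.

The points $\om(nh)$ obey the same recursion with errors $O(h^2)$ in place of $\mathbf e_n$. These errors sum to at most $CT^2/n_1\le\zeta$. With $\Delta_n=\|\w_n-\om(nh)\|$ and $\mu_n=\mu(\om(nh))$, Lemma \ref{lem:drift}(ii) gives
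\begin{equation}
\Delta_n\le3\zeta+Ch\sum_{l<n}(\mu_l+\Delta_l)^p\Delta_l.
\label{eq:gronwall}
\end{equation}
The function $t\mapsto\mu(\om(t))^p$ is $C$-Lipschitz and at most $1$, and $n_1h\le t^*+\delta$. Comparing the sum with the integral in (\ref{eq:clock}) gives
\[
h\sum_{l<n_1}\mu_l^p\le\gamma^{-1}\ln(d/\delta)+2.
\]
Suppose $\Delta_l\le\delta/d$ for all $l<n$. Then $\Delta_l\le\mu_l$, and the discrete Gr\"onwall inequality applied to (\ref{eq:gronwall}) yields $\Delta_n\le3\zeta(d/\delta)^{C_3}$, where $C_3$ does not depend on $C_1$ or $C_2$. Choose $C_2$ so that this is at most $\delta/d$. By induction, $\Delta_{n_1}\le\delta/d$.

Finally, $\|\om(n_1h)-\om(t^*)\|\le C\delta$. Hence $\|\w_{n_1}-\thet\|\le C\delta$ with probability at least $1-\delta$, and this distance is always at most $2$.
\end{proof}

We can now describe the trained hidden layer.

\begin{theorem}
\label{thm:features}
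Suppose the first-stage examples have $\x\sim\nu^d$, with $\nu$ admissible, and $\E|y|\le M$. Let $B\ge1$. Use the parameters (\ref{eq:params}), the offset $c_0=n_1(M+1+s)/\delta$, and any width $N\ge(d/\delta)^{Cq}e^{CB^2}$. Then for every $q$-sparse unit vector $\thet$ and every $|\beta|\le B$, the hidden layer used in the second stage satisfies
\begin{equation}
\E\min_{i\le N}\big(\|\w_i-\thet\|+|b_i-\beta|\big)\le C\delta.
\label{eq:cover}
\end{equation}
\end{theorem}

\begin{proof}
First let all neurons follow (\ref{eq:ideal}) at every step. Call a neuron good if its initialization satisfies (\ref{eq:good}) and its final bias is within $\delta$ of $\beta$. These events are independent across neurons, and they are independent of the examples and biases drawn in the first stage. Each has probability $\pi_0\ge(\delta/d)^{Cq}e^{-CB^2}$.

If there is a good neuron, the first one bounds the conditional expectation of the minimum by $C\delta$. The probability that there is none is at most $e^{-\pi_0N}$. By Cauchy--Schwarz, applied to neuron $1$, this event contributes at most $(2+B+s)e^{-\pi_0N/2}$. This is at most $\delta$ when the constant in the width is large enough.

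Now couple this process with the actual training. The two agree unless, at some step, the network that follows (\ref{eq:ideal}) has $f(\x)\ge y$. That requires $|y|+|\sum_ia_i\sigma(\w_i\cdot\x+b_i)|\ge c_0$, and the left side has mean at most $M+1+s$. By Markov's inequality and a union bound over the steps, the two processes differ with probability at most $\delta$. When they differ, the minimum in (\ref{eq:cover}) changes by at most $2$.
\end{proof}

\subsection{Learning few-body functions}

Independence of the coordinates is needed only in the first stage. In the second stage we allow any distribution $\D$ of examples with integrable labels and
\begin{equation}
\E_{\D}\exp(x_j^2/\Gamma^2)\le2\qquad\text{for all }j,
\label{eq:tails}
\end{equation}
where $\Gamma$ is a constant. In particular, both stages may use the same distribution. The next lemma is a version of the Fourier representation in \cite{barron,klusowski}, and is proved in Appendix \ref{app:rep}.

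\begin{lemma}
\label{lem:rep}
Let $M\ge1$, $0<\eps\le1/2$ and $\Lambda=qM/\eps$. Put $V=\Lambda^{Cq}$ and $B^2=Cq^2\ln\Lambda$. For every $g\in\G_q(M)$ there are a number $c^*$ and a signed measure $\lambda$ on pairs $(\thet,\beta)$, with $\thet$ a $q$-sparse unit vector and $|\beta|\le B$, such that $|c^*|+\|\lambda\|_{TV}\le V$ and
\[
\E_\D\Big|g(\x)-c^*-\int\sigma(\thet\cdot\x+\beta)\,d\lambda\Big|\le\eps.
\]
\end{lemma}

\begin{theorem}
\label{thm:main}
Let $\nu$ be admissible, $M\ge1$ and $0<\eps\le1/2$. There are hyperparameters, depending only on $\nu,s,\Gamma,d,q,M,\eps$ and satisfying
\begin{equation}
N,\ n_1,\ n_2\ \le\ d^{Cq}\,(qM/\eps)^{Cq^2},
\label{eq:cost}
\end{equation}
for which the following holds. Suppose the first-stage examples have $\x\sim\nu^d$ and $\E|y|\le M$, and the second-stage examples come from a distribution $\D$ as above. Then layerwise SGD returns $\hat f$ with
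\begin{equation}
\E\,\E_\D|\hat f(\x)-y|\ \le\ \inf_{g\in\G_q(M)}\E_\D|g(\x)-y|+\eps,
\end{equation}
where the outer expectation is over training. Training takes $O(Nd(n_1+n_2))$ arithmetic operations.
\end{theorem}

\begin{proof}
Take $V$ and $B$ from Lemma \ref{lem:rep}. Apply Theorem \ref{thm:features} with $\delta=\eps/(V\sqrt d)$ and the smallest width it allows. Then $N$, $n_1$ and $c_0$ are bounded as in (\ref{eq:cost}).

Fix $g\in\G_q(M)$ and its representation $(c^*,\lambda)$. Assign each pair $(\thet,\beta)$ to the first neuron that attains the minimum in (\ref{eq:cover}), and let $a_i^*$ be the $\lambda$-measure of the pairs assigned to neuron $i$. Let $f^*$ be the network with output parameters $(a^*,c^*)$. These parameters have norm at most $V$. Since $\sigma$ is $1$-Lipschitz and $\E_\D\|\x\|\le\Gamma\sqrt d$,
\[
\E\,\E_\D|f^*-g|\le\eps+C\sqrt d\int\E\min_i\big(\|\w_i-\thet\|+|b_i-\beta|\big)\,d|\lambda|\le C\eps.
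\]

Given the hidden layer, the second stage is SGD on a convex objective. It starts within distance $D=V+1+c_0$ of $(a^*,c^*)$. The standard bound for the average iterate \cite[Lemma 14.1 and Theorem 14.8]{ssbd} says that its expected loss exceeds that of $f^*$ by at most $D^2/(2\eta'n_2)$ plus $\eta'/2$ times the mean squared norm of the stochastic gradients. After averaging over the biases, this mean squared norm is at most $G^2=1+N(\Gamma^2d+s^2)$. With $n_2=\lceil(DG/\eps)^2\rceil$ and $\eta'=D/(G\sqrt{n_2})$, the excess is at most $\eps$. Dividing $\eps$ by a constant completes the proof.
\end{proof}

The classes $\G_q(M)$ obey sum and product rules, in the spirit of the calculus in \cite{agarwala20}. If $g\in\G_q(M)$ and $g'\in\G_{q'}(M')$, then expanding term by term gives $g+g'\in\G_{\max(q,q')}(M+M')$ and $gg'\in\G_{q+q'}(2MM')$.

\subsection{Learning dynamical systems}

The bound (\ref{eq:cost}) is polynomial in the Lipschitz constants. We can therefore cut off a singularity at an inverse-polynomial scale and still pay only a polynomial price.

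Let all positions $\rr_j\in[0,1]^3$ and masses $m_j\in[0,1]$ be independent and uniform. The input $\x$ lists these $d=4(k+1)$ numbers, each standardized by $t\mapsto\sqrt{12}\,(t-1/2)$. We call this the \emph{uniform $k$-body distribution}.

\begin{theorem}
\label{thm:gravity}
Let $0<\eps\le1/2$. When trained on the uniform $k$-body distribution with labels (\ref{eq:gravity}), layerwise SGD achieves $\E|\hat f-F|\le\eps$ with width, sample size and running time $(k/\eps)^{O(1)}$.
\end{theorem}

\begin{proof}
For $0<r_*\le1$, let $F_*$ be obtained from $F$ by replacing each denominator with $\max(\|\rr_j-\rr_0\|,r_*)^3$. The density of $\rr_j-\rr_0$ is at most $1$, so
\[
\E|F-F_*|\le k\int_{\|\rr\|\le r_*}\|\rr\|^{-2}\,d\rr=4\pi kr_*.
\]
The same calculation gives $\E|F|\le Ck$. Each term of $F_*$ depends on $8$ coordinates, and its supremum and Lipschitz constant on the cube are at most $Cr_*^{-3}$. Extend it to $\R^d$ by clipping the coordinates. Then $F_*\in\G_8(Ckr_*^{-3})$. Take $r_*=\eps/(8\pi k)$ and apply Theorem \ref{thm:main} with accuracy $\eps/2$.
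\end{proof}

The experiments in \cite{agarwala20} keep the other bodies at distance at least $0.1$ from body $0$, which makes them dependent. Theorem \ref{thm:main} covers this distribution in the second stage, as it does any distribution on the cube with an inverse-polynomial minimum distance. It does not cover it in the first stage.

We turn to flows. Let $k$ bodies with states $\z_i\in\R^6$ evolve by
\begin{equation}
\dot\z_i=\frac1k\sum_{j=1}^kW(\z_i,\z_j),
\label{eq:flow}
\end{equation}
where $W$ is smooth and its derivatives of each positive order are bounded. An example is softened gravity with masses $1/k$. There $\z=(\rr,\vv)$ and $W(\z,\z')=\big(\vv,\,(\rr'-\rr)/(\|\rr'-\rr\|^2+r_*^2)^{3/2}\big)$ for a fixed $r_*>0$. At a positive time, the state of one body depends on interactions of all orders.

\begin{theorem}
\label{thm:flow}
Fix $W$, a time $\tau>0$, an exponent $a>0$ and a bounded admissible law $\nu$. Let the input $\x\sim\nu^{6k}$ be the initial condition of (\ref{eq:flow}), and let the label $g(\x)$ be a coordinate of $\z_1(\tau)$. For large $k$, layerwise SGD achieves $\E|\hat f-g|\le k^{-a}$ with width, sample size and running time polynomial in $k$.
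\end{theorem}

\begin{proof}
Constants in this proof may also depend on $W$, $\tau$ and $a$. We use sensitivity estimates of the kind developed in \cite{duerinckx}. Let $b=\lceil2a\rceil+1$. For a set $J$ of bodies with $1\le|J|\le b$, let $\partial_J$ differentiate once in some initial coordinate of each body in $J$. We claim that
\begin{equation}
\|\partial_J\z_i(t)\|\le Ck^{-|J\setminus\{i\}|}\qquad(0\le t\le\tau).
\label{eq:sens}
\end{equation}
We argue by induction on $|J|$. Let $\Delta(t)=\max_ik^{|J\setminus\{i\}|}\|\partial_J\z_i(t)\|$, so that $\Delta(0)\le1$. By the chain rule, $\partial_JW(\z_i,\z_j)$ consists of terms linear in $\partial_J\z_i$ or $\partial_J\z_j$, and of products indexed by partitions of $J$ into at least two blocks. By induction, a block $J'$ contributes a factor of at most $Ck^{-|J'\setminus\{i,j\}|}$. Hence
\[
\|\partial_JW(\z_i,\z_j)\|\le C(\Delta+1)\,k^{-|J\setminus\{i,j\}|}.
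\]
The average over $j$ of $k^{-|J\setminus\{i,j\}|}$ is at most $(1+|J|)k^{-|J\setminus\{i\}|}$. So $\Delta(t)\le1+C\int_0^t(\Delta+1)$, and Gr\"onwall's inequality proves (\ref{eq:sens}).

Let $E_j$ average over the initial state of body $j$. For $J\subseteq\{2,\dots,k\}$, put $D_J=\prod_{j\in J}(I-E_j)$ and $g_J=D_J\prod_{j\ge2,\,j\notin J}E_j\,g$. This is the orthogonal Hoeffding decomposition $g=\sum_Jg_J$, and $D_Jg=\sum_{J'\supseteq J}g_{J'}$. The function $D_Jg$ is an average of iterated differences of $g$ over bounded increments. So (\ref{eq:sens}) gives $|D_Jg|\le Ck^{-b}$ on the support when $|J|=b$, and therefore
\[
\E\Big(\sum_{|J|\ge b}g_J\Big)^2\le\sum_{|J|=b}\E(D_Jg)^2\le Ck^{-b}.
\]
For large $k$, it follows that $\sum_{|J|<b}g_J$ is within $k^{-a}/2$ of $g$ in $L^1$. This sum has at most $k^b$ terms, each depending on at most $6b$ coordinates. On a cube containing the support, each term has Lipschitz constant at most $C$ by (\ref{eq:sens}). Both $g$ and these terms are bounded there by $C$, because $W$ grows at most linearly. After clipping the coordinates, the sum lies in $\G_{6b}(Ck^b)$, and Theorem \ref{thm:main} applies.
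\end{proof}

\subsection{Lower bounds}
\label{sec:limits}

Theorem \ref{thm:gravity} is out of reach of kernel norm bounds. The following is proved in Appendix \ref{app:kernel}.

\begin{theorem}
\label{thm:kernel}
There is an absolute constant $c>0$ such that the following holds for large $k$. Let $K$ be a continuous positive semidefinite kernel on the ball of radius $\sqrt{3d}$ in $\R^d$, $d=4(k+1)$. Suppose $K(\x,\x)\le1$ and $K(U\x,U\x')=K(\x,\x')$ for all orthogonal $U$. If $f$ lies in the reproducing kernel Hilbert space of $K$ and $\E|f-F|\le c/k$ under the uniform $k$-body distribution, then $\|f\|_K\ge e^{ck}$.
\end{theorem}

After scaling, this includes the NTK of a fully connected ReLU network of any depth, and the Gaussian kernel of any bandwidth. Kernel SGD on the absolute loss, started at zero with step sizes at most $1$, has norm at most $n$ after $n$ steps. It therefore needs $e^{\Omega(k)}$ steps to reach an accuracy that Theorem \ref{thm:gravity} reaches in polynomial time.

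Unlike Theorem \ref{thm:gravity}, the bound of \cite{agarwala20} allows arbitrary correlations between bodies. In that generality a quasi-polynomial cost is necessary for every statistical query algorithm that does not know the basis. As in \cite{ng,abbeboix}, the relevance to networks is that a rotation-equivariant learner that succeeds in one basis succeeds in all of them.

Let $\mathcal C_k\subset\R^{4(k+1)}$ be the set of configurations with $m_0=1$, $\rr_0=0$, and $0\le m_j\le1$, $1\le\|\rr_j\|\le5$ for $j\ge1$. An $r$-junta is a function $h:\{\pm1\}^n\to\{\pm1\}$ that depends on at most $r$ bits. The following reduction is proved in Appendix \ref{app:junta}.

\begin{theorem}
\label{thm:junta}
For all $1\le r\le n$ there are $k\le nC^r$ and an explicit affine map $\iota:\{\pm1\}^n\to\R^{4(k+1)}$ with the following property. For each $r$-junta $h$ there is an orthogonal matrix $U_h$ such that
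\[
U_h\iota(\z)\in\mathcal C_k\quad\text{and}\quad F(U_h\iota(\z))=h(\z)\qquad\text{for all }\z.
\]
Consequently, suppose an algorithm learns $F$ to absolute error $1/4$ for every distribution on $\mathcal C_k$, in an unknown orthonormal basis. If it runs in time polynomial in $k$, then $O(\ln n)$-juntas are learnable in time polynomial in $n$. If it is a statistical query algorithm, then it uses $k^{\Omega(\ln k)}$ queries or tolerance $k^{-\Omega(\ln k)}$.
\end{theorem}

Learning $O(\ln n)$-juntas in polynomial time is a well-known open problem \cite{mossel}. The statistical query bound is unconditional.

Known lower bounds also account for the form of Theorem \ref{thm:main}. For Rademacher inputs, parities of $q$ bits belong to $\G_q(\sqrt q)$ after clipping, and have statistical query complexity $(d/q)^{\Omega(q)}$ \cite{blum}. For Gaussian inputs, the function $\cos(\sqrt d\,x_1)\in\G_1(\sqrt d)$ has $e^{\Omega(d)}$ rotations with pairwise correlations at most $e^{-d/2}$. Labels in $\{\pm1\}$ with this conditional mean are therefore exponentially hard for statistical queries in an unknown basis, by the argument of \cite{song,shamir}. Thus the Gaussian is the only symmetric sub-Gaussian law that has to be excluded.

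\section{Conclusions}

A shallow, fully connected ReLU network can learn Newton's law in polynomial time without being told which inputs belong to which body. The reason is that SGD turns non-Gaussian structure in the inputs into a supply of sparse neurons, and these serve all few-body laws at once. Rotation-invariant kernels need exponential norm on the same problem, and with arbitrarily correlated bodies the problem is as hard as learning juntas.

Our polynomials have large degree, and they do not account quantitatively for the experiments at width $1000$ in \cite{agarwala20}. The analysis also relies on layerwise training, normalized weights, redrawn biases and a large initial output offset. Under this offset the first stage learns from the inputs alone. It remains open whether simultaneous training of both layers has a polynomial guarantee, and whether information from the labels allows SGD to learn gravity efficiently for Gaussian or weakly dependent bodies.

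\begin{thebibliography}{99}\small
\bibitem{abbeboix} E. Abbe and E. Boix-Adser\`a. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
\bibitem{abbe22} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. The merged-staircase property: a necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks. COLT, 2022.
\bibitem{abbe23} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
\bibitem{abbesandon} E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
\bibitem{agarwala20} A. Agarwala, A. Das, R. Panigrahy and Q. Zhang. Learning the gravitational force law and other analytic functions. arXiv:2005.07724, 2020.
\bibitem{agarwala21} A. Agarwala, A. Das, B. Juba, R. Panigrahy, V. Sharan, X. Wang and Q. Zhang. One network fits all? Modular versus monolithic task formulations in neural networks. ICLR, 2021.
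\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans.\ Inf.\ Theory, 1993.
\bibitem{benarous} G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
\bibitem{blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
\bibitem{cornacchia} E. Cornacchia, D. Mikulincer and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443, 2025.
\bibitem{damian} A. Damian, J. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
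\bibitem{duerinckx} M. Duerinckx. On the size of chaos via Glauber calculus in the classical mean-field dynamics. Comm.\ Math.\ Phys., 2021.
\bibitem{frieze} A. Frieze, M. Jerrum and R. Kannan. Learning linear transformations. FOCS, 1996.
\bibitem{hashemi} A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward. Generalization bounds for sparse random feature expansions. Appl.\ Comput.\ Harmon.\ Anal., 2023.
\bibitem{hyvarinen} A. Hyv\"arinen and E. Oja. Independent component analysis by general nonlinear Hebbian-like learning rules. Signal Processing, 1998.
\bibitem{ingrosso} A. Ingrosso and S. Goldt. Data-driven emergence of convolutional structure in neural networks. PNAS, 2022.
\bibitem{joshi} N. Joshi, T. Misiakiewicz and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.
\bibitem{klusowski} J. Klusowski and A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. IEEE Trans.\ Inf.\ Theory, 2018.
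\bibitem{mossel} E. Mossel, R. O'Donnell and R. Servedio. Learning functions of $k$ relevant variables. J.\ Comput.\ Syst.\ Sci., 2004.
\bibitem{mousavi} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. arXiv:2209.14863, 2022.
\bibitem{nair} V. Nair and G. Hinton. Rectified linear units improve restricted Boltzmann machines. ICML, 2010.
\bibitem{ng} A. Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. ICML, 2004.
\bibitem{oko} K. Oko, Y. Song, T. Suzuki and D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828, 2024.
\bibitem{ricci} F. Ricci, L. Bardone and S. Goldt. Feature learning from non-Gaussian inputs: the case of independent component analysis in high dimensions. arXiv:2503.23896, 2025.
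\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.
\bibitem{shamir} O. Shamir. Distribution-specific hardness of learning neural networks. JMLR, 2018.
\bibitem{song} L. Song, S. Vempala, J. Wilmes and B. Xie. On the complexity of learning neural networks. NeurIPS, 2017.
\bibitem{yehudai} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:drift}}
\label{app:drift}

Let $\phi$ be the characteristic function of $\nu$, and let $P_j=\prod_{l\ne j}\phi(w_l\xi)$. For a function $u$ of $\xi\in\R$, write
\[
\langle u\rangle=\frac1{2\pi}\int_\R e^{-s^2\xi^2/2}\,u(\xi)\,d\xi.
\]
Since $\w\cdot\x+b$ has mean zero, $L(\w)=\frac12\E|\w\cdot\x+b|$. Insert $|t|=\pi^{-1}\int_\R(1-\cos\xi t)\,\xi^{-2}d\xi$ and differentiate. The differentiated integrand is bounded by $\|\w\|e^{-s^2\xi^2/2}$, so this is legitimate, and
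\[
\partial_jL=-\big\langle\xi^{-1}\Re[\phi'(w_j\xi)P_j]\big\rangle.
\]
Put $\chi(t)=\phi'(t)+t\phi(t)$. Replacing $\phi'$ by $\chi$ changes $\partial_jL$ by $-w_j\langle\Re\prod_l\phi(w_l\xi)\rangle$, and so changes the gradient by a multiple of $\w$. On the unit sphere we therefore have $X=\varsigma(I-\w\w^T)Y$, where
\[
Y_j=-\big\langle\xi^{-1}\Re[\chi(w_j\xi)P_j]\big\rangle.
\]

Near zero, $\chi(t)=\phi(t)\sum_{n\ge3}\mathrm i^n\kappa_nt^{n-1}/(n-1)!$. By admissibility we can write
\[
\Re\chi(t)=t^{p+1}\chi_1(t),\qquad \Im\chi(t)=t^2\chi_2(t),
\]
with $\chi_1,\chi_2$ smooth and $\chi_1(0)\ne0$. If $p>2$, then $\nu$ is symmetric and $\chi_2=0$. Both $\chi_1$ and $\chi_2$ are bounded and Lipschitz on $\R$, because $\chi$ and $\chi'$ grow at most linearly. Thus
\begin{equation}
Y_j=w_j^{p+1}A_j+w_j^2A_j',\qquad A_j=-\langle\xi^p\chi_1(w_j\xi)\Re P_j\rangle,\qquad A_j'=\langle\xi\,\chi_2(w_j\xi)\Im P_j\rangle.
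\label{eq:Y}
\end{equation}
We estimate these quantities on the convex set $\{\|\w\|\le1,\ \|\w\|_\infty\le\mu\}$, where $\mu\le1$. Constants in $O(\cdot)$ depend only on $\nu$.

\paragraph{The term $A_j$.}
From $P_j=\E\exp(\mathrm i\xi\sum_{l\ne j}w_lx_l)$, we see that $P_j$ is $|\xi|$-Lipschitz in $\w$ and that $|P_j-1|\le|\xi|$. Hence $A_j$ is $C$-Lipschitz, and
\[
A_j=A_*\big(1+O(1/s)\big),\qquad A_*=-\chi_1(0)\langle\xi^p\rangle.
\]
Here $|A_*|$ is a positive constant times $s^{-p-1}$.

\paragraph{The term $A_j'$.}
This term is present only when $p=2$. Since $\nu$ has mean zero,
\[
|\Im\phi(t)|=O(|t|^3),\qquad|\Im\phi'(t)|=O(t^2),\qquad|\phi'(t)|\le|t|.
\]
For numbers in the unit disk, $|\Im(zz')|\le|\Im z|+|\Im z'|$. Also $\sum_l|w_l|^3\le\mu$. So the product of $\phi(w_l\xi)$ over any set of indices has imaginary part $O(\mu|\xi|^3)$. This gives $A_j'=O(\mu s^{-5})$. For $l\ne j$, it also gives
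\[
|\partial_l\Im P_j|=|\xi|\,\Big|\Im\Big[\phi'(w_l\xi)\prod_{l'\ne j,l}\phi(w_{l'}\xi)\Big]\Big|=O\big(\mu|w_l|(|\xi|^3+|\xi|^5)\big).
\]
Summing squares over $l$, and using that $\chi_2$ is bounded and Lipschitz, we find that $A_j'$ is $C\mu$-Lipschitz.

\paragraph{Part (i).}
Let $R_j=w_j^pA_j+w_jA_j'$, so that $Y_j=w_jR_j$. Set $\varsigma=\operatorname{sign}A_*$ and $\rho_j=\varsigma(R_j-\sum_lw_l^2R_l)$. The estimates above, with $\mu=\mu(\w)$, give
\[
R_j=A_*\big(w_j^p+O(\mu^p/s)\big).
\]
Choose $s_0\ge1$ so that the error term is at most $\mu^p/8$ for $s\ge s_0$. If $|w_i|=\mu\ge2|w_j|$, then $\rho_i-\rho_j\ge|A_*|(1-\frac14-\frac14)\mu^p$. This is (i) with $\gamma=|A_*|/2$.

\paragraph{Part (ii).}
Take $\mu=\max(\mu(\w),\mu(\w'))$. By (\ref{eq:Y}) and the estimates above,
\[
|Y_j(\w)|\le C\mu^p|w_j|,\qquad|Y_j(\w)-Y_j(\w')|\le C\mu^p\big(|w_j-w_j'|+|w_j|\,\|\w-\w'\|\big).
\]
So $\|Y(\w)\|\le C\mu^p$ and $\|Y(\w)-Y(\w')\|\le C\mu^p\|\w-\w'\|$. The same bounds follow for $X$, because $I-\w\w^T$ has norm at most $1$ and is $2$-Lipschitz on the sphere. \qed

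\section{Proof of Lemma \ref{lem:rep}}
\label{app:rep}

By scaling and adding the terms, it suffices to approximate one function $g$ on $\R^q$, with supremum and Lipschitz constant at most $1$, to error $\eps'=\eps/M=q/\Lambda$. The total coefficient bound is then multiplied by $M\le\Lambda$.

Let $H_0=3\Gamma\Lambda$. Multiply $g$ by a $1$-Lipschitz cutoff with values in $[0,1]$ that equals $1$ on $[-H_0,H_0]^q$ and vanishes outside $[-H_0-1,H_0+1]^q$. Since $\E|x_j|\le\Gamma$, this changes $g$ by at most $q\Gamma/H_0=\eps'/3$ in $L^1(\D)$. The product is $2$-Lipschitz. Convolving it with $\mathcal N(0,(6\Lambda)^{-2}I)$ changes it by at most $\eps'/3$ uniformly. By Fourier inversion, the result has the form
\[
\int_{\R^q}\cos(\bxi\cdot\x+\varphi(\bxi))\,A(\bxi)\,d\bxi,\qquad0\le A(\bxi)\le(H_0+1)^q\,e^{-\|\bxi\|^2/(72\Lambda^2)}.
\]
In particular $V_1=\int(1+\|\bxi\|)^2A(\bxi)\,d\bxi\le\Lambda^{Cq}$.

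Fix $\bxi$, and let $\thet=\Pi(\bxi)$ and $u(t)=\cos(\|\bxi\|t+\varphi(\bxi))$. For $B\ge1$, define
\[
u_B(t)=u(-B)+u'(-B)\,\sigma(t+B)+\int_{-B}^Bu''(r)\,\sigma(t-r)\,dr.
\]
Then $u_B=u$ on $[-B,B]$, and $|u_B(t)-u(t)|\le2(1+\|\bxi\|)|t|$ elsewhere. By (\ref{eq:tails}) and convexity, $t=\thet\cdot\x$ satisfies $\E\exp(t^2/(q\Gamma^2))\le2$. Cauchy--Schwarz then gives
\[
\E\big[|t|\,\mathbf 1\{|t|>B\}\big]\le\Gamma\sqrt{2q}\,e^{-B^2/(2q\Gamma^2)}.
\]
Replacing $u$ by $u_B$ for every $\bxi$ therefore costs at most $CV_1\sqrt q\,e^{-B^2/(2q\Gamma^2)}$ in $L^1(\D)$. This is at most $\eps'/3$ for $B^2=Cq^2\ln\Lambda$. The resulting constant and ReLU coefficients have total variation at most $(2+2B)V_1\le\Lambda^{Cq}$. \qed

\section{Proofs of the lower bounds}

In this appendix all constants are absolute.

\subsection{Proof of Theorem \ref{thm:kernel}}
\label{app:kernel}

We construct a bounded function $\psi$ that correlates with $F$ and is almost orthogonal to the unit ball of the kernel space.

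Let $h=1/(8d)$ and $\Omega=\{\rr\in\R^3:\|\rr\|\le\kappa h,\ (\rr)_1>0\}$, where $\kappa<1/4$ is a small constant. With $\mathbf e=(0,1,0)$, define
\[
\psi(\x)=\mathbf 1\{\rr_0\in[\tfrac14,\tfrac34]^3\}\sum_{l=-d}^d(-1)^l\frac{\binom{2d}{d+l}}{\binom{2d}{d}}\,\mathbf 1\{\rr_1\in\rr_0+lh\mathbf e+\Omega\}.
\]
The translates of $\Omega$ are disjoint and lie in the unit cube, so $|\psi|\le1$. The sum is a finite difference of order $2d$. Integrating against $\psi$ in $\rr_1$ therefore annihilates every polynomial in $\rr_1$ of degree less than $2d$.

In particular, only the term $j=1$ of (\ref{eq:gravity}) contributes to $\E\psi F$. The masses and the indicator of $\rr_0$ give a factor $1/32$. The translate $l=0$ contributes $\int_\Omega(\rr)_1\|\rr\|^{-3}d\rr=\pi\kappa h$. The others contribute at most $\mathrm{vol}(\Omega)\sum_{l\ne0}4/(lh)^2\le C\kappa^3h$ in absolute value. For $\kappa$ small enough, there is thus $c_1>0$ with
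\begin{equation}
\E\psi F\ge c_1/k.
\label{eq:corr}
\end{equation}

Let $\x'$ be an independent copy of $\x$. The reproducing property gives
\begin{equation}
(\E\psi f)^2\le\|f\|_K^2\;\E[\psi(\x)\psi(\x')K(\x,\x')].
\label{eq:dual}
\end{equation}
By invariance, $K(\x,\x')$ is a function of $Q=(\|\x\|^2,\x\cdot\x',\|\x'\|^2)\in[-3d,3d]^3$, and it is bounded by $1$. The expectation in (\ref{eq:dual}) is therefore at most the total variation of the signed measure
\[
\lambda(A)=\E[\psi(\x)\psi(\x')\mathbf 1\{Q\in A\}].
\]
The vector $Q$ is a sum of independent contributions from the $d$ coordinates, and $\psi$ depends on only six of them. So $\hat\lambda(\mathbf t)=I(\mathbf t)\,\phi_1(\mathbf t)^{d-6}$. Here $I$ is the factor from those six coordinates, which satisfies $|I|\le1$, and $\phi_1$ is the characteristic function of $(x^2,xx',x'^2)$ for independent uniform $x,x'\in[-\sqrt3,\sqrt3]$.

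For $\|\mathbf t\|\le1$, the phase in $I(\mathbf t)$ is bounded by a constant and has degree at most $2$ in $\rr_1$. The first $d$ terms of the exponential series are annihilated by $\psi$, so $|I(\mathbf t)|\le C^d/d!$.

For $\|\mathbf t\|\ge1$, the phase in $\phi_1$ is a quadratic form whose second derivative in some direction has modulus at least $\|\mathbf t\|/C$. Van der Corput's lemma, applied to the chords of the square in that direction, gives $|\phi_1(\mathbf t)|\le C\|\mathbf t\|^{-1/2}$. Also $|\phi_1(\mathbf t)|<1$, since the phase is not constant. Hence $|\phi_1|^8$ is integrable on $\R^3$ and $\sup_{\|\mathbf t\|\ge1}|\phi_1(\mathbf t)|<1$.

Together these bounds give $\int|\hat\lambda|\le Ce^{-c_2d}$ for some $c_2>0$. By Fourier inversion, $\|\lambda\|_{TV}\le Cd^3e^{-c_2d}$. Combining this with (\ref{eq:corr}) and (\ref{eq:dual}),
\[
c_1/k\le\E|f-F|+Cd^{3/2}e^{-c_2d/2}\,\|f\|_K,
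\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:junta}}
\label{app:junta}

\paragraph{A parity as a force.}
The product of $r$ signs is a function $P(t)\in\{\pm1\}$ of their mean $t$, which takes the values $t_i=-1+2i/r$, $0\le i\le r$. Let $c_l=2+l/(2r+1)$ for $0\le l\le2r+1$. We claim that there are coefficients $|a_l|\le C^r$ with
\begin{equation}
\sum_l\frac{a_l}{(c_l+t_i)^2}=P(t_i)\qquad(0\le i\le r).
\label{eq:gadget}
\end{equation}
Let $Q(t)=\prod_l(t+c_l)$ and $Z(t)=\prod_i(t-t_i)$. Let $R$ be the polynomial of degree at most $r$ with $R(t_i)=-P(t_i)Q(t_i)/Z'(t_i)$. Since $\deg(ZR)<\deg Q$, we have the partial fraction expansion
\[
\frac{Z(t)R(t)}{Q(t)}=\sum_l\frac{a_l}{t+c_l},\qquad a_l=\frac{Z(-c_l)R(-c_l)}{Q'(-c_l)}.
\]
Differentiating at $t_i$ gives (\ref{eq:gadget}). Both sets of nodes are equally spaced, so $|Z'(t_i)|\ge e^{-r}$ and $|Q'(-c_l)|\ge(2e)^{-2r-1}$. Lagrange's formula now gives $|R(-c_l)|\le C^r$, and hence $|a_l|\le C^r$.

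A body of mass $m$ at $(\pm(c_l+t),0,0)$ contributes $\pm m/(c_l+t)^2$ to $F$, and its distance from the origin lies in $[1,4]$. Split each $2^{-r}|a_l|$ into equal masses of size at most $1$. This produces the force $2^{-r}P(t)$ with at most $C^r$ bodies.

\paragraph{A junta as a force.}
Let $S$ be a set of $r$ bits on which $h$ depends. Then
\[
h(\z)=2^{-r}\sum_{\mathbf y\in\{\pm1\}^S}\ \sum_{A\subseteq S}h(\mathbf y)\prod_{i\in A}y_iz_i.
\]
Append $r$ ones to $\z$ to form $\z'\in\{\pm1\}^{n+r}$. Each of the $4^r$ terms is a product of exactly $r$ distinct entries of $\z'$, each multiplied by a fixed sign. Using the construction above once for each term, we obtain the force $h(\z)$ with $k_0\le C^r$ bodies. The number of these bodies, their masses and their offsets $c_l$ do not depend on $h$. Only the choice of entries and signs in each mean $t$ does.

\paragraph{Hiding the choice in a rotation.}
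For each of these bodies, give $\iota(\z)$ a separate block $(\sqrt2\,c_l,\sqrt{2/r}\,\z')$ of $n+r+1$ coordinates. Consider the unit vector with first entry $1/\sqrt2$ and entries $\pm1/\sqrt{2r}$ at the $r$ chosen positions. Its inner product with the block is $c_l+t$. Take this vector, negated if the body lies on the negative axis, as the row of $U_h$ that produces the first coordinate of the body.

Complete this row to an orthonormal basis of the $r+1$ coordinates in its support, and use the standard basis on the rest of the block. This produces $n+r$ further outputs, each of modulus at most $\sqrt{2c_l^2+2}\le\sqrt{20}$. Use each such output $y$ as the second coordinate of a new massless body at $(1,y,0)$.

All remaining entries of the configuration are constants independent of $h$. Append them to $\iota(\z)$ and let $U_h$ copy them. Then $U_h$ is orthogonal, $U_h\iota(\z)\in\mathcal C_k$ with $k=k_0(n+r+1)\le nC^r$, and $F(U_h\iota(\z))=h(\z)$.

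\paragraph{Consequences.}
The map $\iota$ does not depend on $h$. It therefore converts examples of $h$, or statistical queries about $h$, into those of a gravity problem in an unknown basis. If a predictor has absolute error at most $1/4$, then its sign has classification error at most $1/4$. For $r=O(\ln n)$ we have $k=n^{O(1)}$, which gives the first consequence.

For the second, given a large $k$, take $n=\lfloor\sqrt k\rfloor$ and $r=\lfloor c\ln k\rfloor$ with $c$ small, and pad the configuration with massless bodies. The parities of $r$ bits form $D=\binom nr=k^{\Omega(\ln k)}$ pairwise uncorrelated functions under the uniform distribution. By \cite{blum}, learning such a family to error below $1/2-D^{-1/3}$ with tolerance at least $D^{-1/3}$ requires at least $D^{1/3}/2$ queries. \qed

\end{document}
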